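# A diagonal proof of the pass lower bound for learning with limited storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that can store only a few examples must read its training set repeatedly. Heath, Kasif, Kosaraju, Salzberg and Sullivan proved that a comparison-based learner may need $\lceil A/2\rceil$ passes to find the $A$ class changes in a set of points on a line. Their proof is an induction over shrinking sets of forgotten points. We give a direct proof. The hard data sets are written down in advance, one pair for each string of digits, and the adversary picks each digit to differ from the digits of the stored examples. The proof uses fewer examples than the original and gives $\lfloor A/2\rfloor+1$ passes, which is exact. It also gives the exact bound when the learner need only produce a minimum classifier.

**Keywords:** limited storage, multi-pass algorithms, diagonalization

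## 1. Introduction

How often must a learner with little memory reread its data? Heath *et al.* (1996) studied this question for nested rectangles. Their main result, Theorem 10.1, concerns points of two classes on a line. It states that a $P$-pass comparison-based algorithm storing $S=O(A)$ examples needs $P\geqslant\lceil A/2\rceil$ to find $A$ alternations between the classes, when each class has more than $2S(S+2)^P$ examples. Earlier comparisons within the classes do not help.

The original proof is by induction on $A$, with a strengthened hypothesis. After each pass it extracts a run of forgotten points, counts the survivors, and restarts on a smaller instance, with cases according to how many alternations the algorithm has found. We remove the induction, the surviving sets and the cases. Our adversary relies on one fact: $S$ stored examples cannot show $S+1$ different digits in a given position.

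Informally, the results are as follows.

- Finding $A$ alternations takes $\lfloor A/2\rfloor+1$ passes. The number of examples required is roughly the square root of the original number, and no relation between $S$ and $A$ is assumed.
- Producing a minimum classifier, which is an easier task, takes $\lfloor A/2\rfloor$ passes. In particular, $R$ nested intervals take $R$ passes.
- Both bounds are attained with constant storage.

The main proof is in Section 6.1 and depends only on the definitions in Sections 3 and 4.

## 2. Relevant work

The multi-pass model, and the technique of hiding the answer among forgotten items, go back to Munro and Paterson (1980). The bound for alternations is due to Heath *et al.* (1991, 1996), and we know of no later proof. We borrow their order of presentation, in which the two classes take turns to go first, and their plan of ending with two indistinguishable inputs.

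Strings whose positions belong alternately to two parties are familiar from tree pointer jumping, which Chakrabarti *et al.* (2016) use for lower bounds on finding the median of a stream. Such bounds count bits of memory and rest on round elimination (Miltersen *et al.* 1998) or pass elimination (Guha and McGregor 2008). Our construction is in the same spirit but uses none of those results. The rule for choosing the digits is Cantor's diagonal method.

## 3. The limited memory model

An *example* is a real number labelled blue or green, and the numbers are distinct. We use the deterministic model of Theorem 10.1 of Heath *et al.*

- Each pass presents every example once. The order may change between passes.
- The algorithm holds at most $S$ examples in addition to the one being read. It can compare only examples that it holds.
- Its actions and output depend on the numerical values only through the outcomes of comparisons.

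We assume $S,P\geqslant 1$. In the lower bounds we also grant the algorithm three advantages. It may remember the outcome of every comparison. Each example is *named* by its class and its rank within that class, so the order inside each class is known for free. Finally, the algorithm may start with up to $S$ examples of one class in memory, and we call that class blue. These allow for the original theorem's clause about earlier passes. Starting with both classes in memory is treated in Section 6.3.

## 4. Definition of the learning problem

Following Heath *et al.* (Section 9.2), an *alternation* is a pair of examples of different classes that are adjacent on the line. An algorithm *finds the alternations* if it outputs exactly these pairs.

A classifier can be specified with less information. A *cut* is a position of the form 'just left of $x$' or 'just right of $x$', where $x$ is an example. A *minimum classifier* for a data set with $A$ alternations is given by $A$ cuts, one inside each alternation.

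In both problems the algorithm may be told $A$ and the class sizes.

## 5. Limited memory algorithms

This section serves only to show that the lower bounds cannot be raised. It refines the algorithm in Section 9.1 of Heath *et al.*

Let $B_0,\ldots,B_A$ be the maximal one-class blocks from left to right, and let $l_j$ and $r_j$ be the ends of $B_j$. The first pass finds the extremes of each class, which include $l_1$ and $r_{A-1}$. Given $l_j$, one pass finds the nearest example of the other class on either side, namely $r_{j-1}$ and $l_{j+1}$. We work inwards from the right in the same way.

After $p$ passes we have one member of each of the $p$ leftmost and $p$ rightmost alternations, and after $p+1$ passes we have both members. This settles $A=2p$ for both problems. If $A=2p+1$, pass $p+1$ also finds the middle alternation, since $[l_p,r_{p+1}]$ contains only two blocks.

When $A=2p+1\geqslant3$, a cut for the middle alternation can already be found in pass $p$. Consider only the examples in $[l_{p-1},r_{p+2}]$, which for $p=1$ means all of them. They form four blocks, say blue, green, blue, green. Keep the smallest green $g$ and the largest blue $b$ seen so far. At the first moment that $g<b$, we have $g\in B_p$ and $b\in B_{p+1}$.

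If $b$ has just been read, all earlier blues lie left of $g$. The smallest blue above $g$ from this moment on, including $b$, is therefore $l_{p+1}$. If $g$ has just been read, we obtain $r_p$ symmetrically. For $p=1$ we run both colour patterns and select one at the end, according to the class of the leftmost example.

**Theorem 5.1.** *Given $A\geqslant2$ and constant storage, the alternations can be found in $\lfloor A/2\rfloor+1$ passes, and a minimum classifier in $\lfloor A/2\rfloor$ passes.*

## 6. Lower bound

We first illustrate the idea with $S=1$ and $P=2$. Take four blue examples $0{*},1{*},2{*},3{*}$ and four green examples ${*}0,{*}1,{*}2,{*}3$, where the stars are digits to be filled in later. Present blue then green in the first pass, and green then blue in the second.

Suppose the algorithm holds $1{*}$ when the greens begin. We fill the first-position stars with 2. Suppose it holds ${*}2$ when the blues return. We fill the second-position stars with 1. The blues are now at $01,11,21,31$ and the greens at $20,21,22,23$. The two examples at $21$ are never compared, so we may put either one first.

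### 6.1. *Finding the alternations*

**Theorem 6.1.** *Let $A\geqslant 2P$, and fix any two class sizes that are at least*
$$(S+3)^{\lceil P/2\rceil}+\lceil A/2\rceil-P .$$
*Every $P$-pass algorithm with storage $S$ fails to find the alternations of some data set that has these class sizes and exactly $A$ alternations.*

**Proof.** Suppose first that $A=2P$.

*The data sets.* Give each example a *template* of length $P$, with digits in $\{0,\ldots,S+2\}$, of the form
$$\text{blue: }(u_1,*,u_3,*,\ldots),\qquad\qquad\text{green: }(*,u_2,*,u_4,\ldots).$$
In each class, use every template at least once, assigning them in lexicographic order by rank.

A *key* is a string $w\in\{1,\ldots,S+1\}^P$. The *address* of an example is its template with each star replaced by the corresponding digit of $w$. Arrange the examples on the line in lexicographic order of address, breaking ties within a class by rank. Each class is then in rank order, whatever the key.

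A blue and a green example share an address only if that address is $w$. Call the examples with address $w$ the *core*. It contains both classes. Let $D_w$ be the data set with the blue part of the core first, and $D'_w$ the one with the green part first.

Let $L_i$ and $R_i$ be the sets of examples whose addresses first differ from $w$ in position $i$, by a smaller and a larger digit respectively. They are nonempty, because the digits $0$ and $S+2$ are available. They are blue for odd $i$ and green for even $i$. The line reads
$$L_1\;L_2\;\cdots\;L_P\;\;\text{core}\;\;R_P\;\cdots\;R_2\;R_1 ,$$
so both data sets have exactly $2P$ alternations. Their alternations differ, since the last example of $L_P$ forms an alternation with a core example in just one of them.

*The key.* Present blue before green in odd passes, and green before blue in even passes, each class in rank order. The whole run then consists of $P+1$ one-class *phases*, with phase $i$ blue for odd $i$ and green for even $i$. As phase $i+1$ begins,

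> choose $w_i\in\{1,\ldots,S+1\}$ different from the $i$th template entry of every stored example.

We check that every comparison can be answered from the digits already chosen. Comparisons within a class are answered by rank, and phase 1 has no others. A comparison between the classes in phase $i+1$ involves an example of the class not being presented. That example has been in memory since the phase began, so its $i$th digit is not $w_i$. The other example has a star in position $i$, so its $i$th digit is $w_i$. The two addresses thus differ within their first $i$ positions, and $w_1,\ldots,w_i$ determine the answer.

All the answers are therefore correct for both $D_w$ and $D'_w$. The algorithm gives the same output on both, and is wrong on one.

If $A>2P$, set aside $A-2P$ examples of highest rank beforehand, at most $\lceil A/2\rceil-P$ from each class. Place them to the right of all the others in the order green, blue, green, and so on. Each adds one alternation, and every comparison involving them has a fixed answer. □

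The original theorem follows by arithmetic. We have
$$(S+3)^{\lceil P/2\rceil}\leqslant (S+2)^P+1. \tag{1}$$
This is an equality for $P=1$. For $P\geqslant2$ it follows from $\lceil P/2\rceil\leqslant 2P/3$ and $(S+3)^2\leqslant(S+2)^3$.

**Corollary 6.1** (Heath *et al.*, Theorem 10.1). *Fix class sizes greater than $2S(S+2)^P$. If a $P$-pass algorithm with storage $S$ finds the alternations whenever there are at most $A$ of them, then*
$$P\geqslant\lfloor A/2\rfloor+1\geqslant\lceil A/2\rceil .$$
*If each class has at least $A$ examples, it is enough that the algorithm succeed whenever there are exactly $A$ alternations.*

**Proof.** Suppose $A\geqslant2P$. For the first claim, use (1) and Theorem 6.1 with $2P$ alternations. For the second, averaging the two size conditions shows that each class has more than $(S+2)^P+A/2$ examples. By (1), Theorem 6.1 applies with $A$ alternations. □

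Having $A$ examples per class is automatic if $S\geqslant A/2$. It is also automatic if $P\geqslant\lceil A/2\rceil-1$, the setting of Corollary 10.1 of Heath *et al.* Outside these cases some such condition is needed for a data set with exactly $A$ alternations to exist.

### 6.2. *Producing a classifier*

The adversary's answers are correct however the two classes are merged inside the core. A different choice of two merges gives the bound for classifiers.

**Theorem 6.2.** *Let $A\geqslant2P+2$, and fix class sizes that are at least $2(S+2)^P+\lceil A/2\rceil-P-1$. Every $P$-pass algorithm with storage $S$ fails to produce a minimum classifier for some data set that has these class sizes and exactly $A$ alternations.*

**Proof.** Padding on the right as before, we may assume $A=2P+2$. In the class of $L_P$, use every template, and use those with all digits in $\{1,\ldots,S+1\}$ at least twice. In the other class, use every template at least three times. This takes
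$$(S+3)^{\lceil P/2\rceil}+(S+1)^{\lceil P/2\rceil}\qquad\text{and}\qquad 3(S+3)^{\lfloor P/2\rfloor}$$
examples respectively. Both numbers are at most $2(S+2)^P$: the first by (1), and the second by checking $P=1,2$ and increasing $P$ in steps of two.

Choose the key as before. The core consists of $x_1<\cdots<x_k$ in the class of $L_P$ and $y_1<\cdots<y_m$ in the other class, with $k\geqslant2$ and $m\geqslant3$. Merge them in these two ways:
$$L_P\quad y_1\;\;x_1\;\;y_2\cdots y_m\;\;x_2\cdots x_k\quad R_P ,$$
$$L_P\quad x_1\;\;y_1\,y_2\;\;x_2\cdots x_k\;\;y_3\cdots y_m\quad R_P .$$
Both data sets have $2P+2$ alternations and yield the same output. The first requires a cut just right of $y_1$ or just left of $x_1$. In the second, neither of these cuts lies inside an alternation. □

In the critical case $P=\lfloor A/2\rfloor-1$, the size condition follows from the original one of more than $2S(S+2)^P$ examples per class. Hence $\lfloor A/2\rfloor$ passes are necessary. For even $A$ this is $\lceil A/2\rceil$. For odd $A\geqslant3$, Theorem 5.1 shows that $\lceil A/2\rceil$ is not a valid bound for this easier task when $A$ is given.

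### 6.3. *Starting with both classes in memory*

Suppose an earlier pass made no comparison between the classes but left examples of both in memory. Their names do not depend on how the classes interleave, so an algorithm starting with empty memory can fetch them in one extra pass. Applying the theorems with $P+1$ in place of $P$ shows that this head start saves at most one pass.

Finding the alternations therefore still takes $\lfloor A/2\rfloor$ further passes. The original class sizes suffice in the critical case, since $(S+3)^{\lceil (P+1)/2\rceil}\leqslant2(S+2)^P$, again by checking $P=1,2$ and increasing $P$ in steps of two. No larger bound holds with this head start, because the first pass of Section 5 collects the class extremes without comparing the two classes.

## 7. Conclusions

Table 1 collects the bounds for a given $A\geqslant2$, storage at least a fixed constant, and classes as large as Section 6 requires.

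*Table 1. Number of passes.*

| Task | Lower bound | Upper bound |
|---|---|---|
| Find the alternations | $\lfloor A/2\rfloor+1$ | $\lfloor A/2\rfloor+1$ |
| Produce a minimum classifier | $\lfloor A/2\rfloor$ | $\lfloor A/2\rfloor$ |

The proof makes the trade-off visible. Each change of class in the input uses up one digit of the key, and each digit accounts for two alternations. Extra storage only enlarges the alphabet.

Like the original argument, ours changes the order of presentation between passes. We leave open the exact number of passes when the same order must be used every time.
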